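\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\T}{{\mathbb{T}}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\rn}[1]{\|#1\|_{2\to\infty}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\begin{document}

\noindent{\LARGE\textbf{A Short Consistency Proof for $\T$-Stochastic Graphs}}
\vspace{.3in}

\begin{quote}
\noindent\textbf{Summary:}

The \texttt{synthesis} algorithm of Fang and Rohe estimates the latent hierarchy of a network by combining Varimax-rotated eigenvectors with Neighbor-Joining. The original proof of its consistency imports a row-wise error bound for Varimax and a robustness theorem for Neighbor-Joining, each of which has a substantial proof of its own. We give a short proof that imports neither. Beyond standard linear algebra and probability, it uses only the matrix Bernstein inequality. The argument also gives a stronger statement. The degree scale $\Delta_n$ need only grow faster than $\log n$, rather than $\log^{11.1}n$, and the error rate improves from $\Delta_n^{-.24}\log^{2.75}n$ to $(\log n/\Delta_n)^{1/2}$.
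\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A network with many communities is easier to interpret when the communities can be arranged in a tree. \cite{fang} model this situation with the $\T$-Stochastic Graph, in which the expected edge weight between two nodes decays exponentially with their distance in a latent tree $\T$. They estimate $\T$ in three steps. First, \texttt{vsp} estimates the blocks. Next, \texttt{TSGdist} estimates the distances between blocks. Last, \texttt{SparseNJ} applies Neighbor-Joining (NJ) and contracts the short edges. Their main result, Theorem 4.3, says that this procedure is consistent.

Much of the work behind that theorem is done in other papers. The first step relies on the Varimax theory of \cite{rohe}, which in turn relies on entrywise eigenvector bounds for random graphs. The last step relies on the edge radius theorem of \cite{mihaescu}, the error propagation analysis of \cite{atteson}, and the characterization of trees by their splits \citep{bandelt}. We replace these inputs with three direct arguments. In particular, this paper shows that
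\begin{enumerate}
\itemsep0em
\item a leading eigenvector, with one coordinate deleted, is close to one of polynomially many vectors that are independent of the deleted row, so a union bound controls all of its entries;
\item Varimax minimizes the square of a Lipschitz function that vanishes at the true membership matrix, so one comparison identifies the rotation; and
\item every run of NJ on slightly perturbed distances is also a valid run on the exact distances, where NJ simply removes pendant edges from the true tree.
\end{enumerate}

Each argument builds on earlier ideas. Leaving out one row and then solving an inequality for the sup norm is the method of \cite{abbe}; see also \cite{bhardwaj}. Expressing an outlying eigenvector through the resolvent of the noise, and discretizing a spectral parameter, are familiar devices in random matrix theory \citep{erdos,eldridge}. Combining them lets us avoid comparing or aligning eigenspaces. The eigenvector rate is not new: \cite{liu} obtain it for Bernoulli blockmodels using isotropic local laws. For the rotated eigenvectors, \cite{cape} proves asymptotic normality of individual rows. Our function in the second argument is the square root of the criterion of \cite{carroll}, and the noiseless version of that argument appears in \cite{bernaards}. Correctness of NJ on exact distances goes back to \cite{saitou} and \cite{studier}. Our proof of it follows the idea, used by \cite{bryant}, of comparing the selection criterion with a sum of distances to one vertex. The description of NJ by linear inequalities is taken from \cite{eickmeyer}.

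Section \ref{sec:model} defines the model and Section \ref{sec:est} states the results. The appendices contain the complete proofs.

\section{$\T$-Stochastic Graphs}\label{sec:model}

Fix a tree $\T_z$ with positive edge lengths and path distance $d(\cdot,\cdot)$. Among its vertices are $k\ge2$ \textbf{blocks}, labeled $1,\dots,k$, and every other vertex has degree at least three. (With a single block, there is nothing to estimate.) Define $D,B\in\R^{k\times k}$ by
\[D_{uv}=d(u,v),\qquad B_{uv}=\exp(-D_{uv}).\]
Each network node $i\in\{1,\dots,n\}$ has a block $z(i)$ and a degree parameter $\theta_i$. The full hierarchy $\T$ is obtained from $\T_z$ by attaching each $i$ as a leaf to $z(i)$. Let $Z\in\R^{n\times k}$ have entries $Z_{iu}=\theta_i\mathbf 1\{z(i)=u\}$.

\begin{definition}\label{def:model}
A symmetric matrix $A\in\R^{n\times n}$ follows the \textbf{$\T$-Graphical Blockmodel} if, given $Z$, its entries on and above the diagonal are independent and
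\[\sA:=\E(A\mid Z)=\rho_nZBZ^T.\]
\end{definition}

\begin{remark}\label{rmk:pd}
\cite{fang} write $B_{uv}=|\Sigma_{uv}|$, where $\Sigma$ is the correlation matrix of a Gaussian graphical model on the tree. If $v$ separates $u$ from $u'$, then conditional independence gives $\Sigma_{uu'}=\Sigma_{uv}\Sigma_{vu'}$. So their $B$ is ours, with edge lengths $-\log|\Sigma_{uv}|$.

The matrix $B$ is positive definite. To see this, root $\T_z$ and take independent standard normals $\zeta_v$. Set $W_v=\zeta_v$ at the root, and set $W_v=e^{-w}W_u+\sqrt{1-e^{-2w}}\,\zeta_v$ when $v$ is joined to its parent $u$ by an edge of length $w$. Then $W$ is an invertible triangular transformation of $\zeta$, and $\operatorname{Cov}(W_u,W_v)=e^{-d(u,v)}$.
\end{remark}

Assumptions \ref{as:z} and \ref{as:tail} are those of \cite{fang}. Assumption \ref{as:sparse} is weaker than theirs.

\begin{assumption}\label{as:z}
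The $z(i)$ are i.i.d., with $\pi_u=\pr(z(i)=u)>0$ for every block $u$. The $\theta_i$ are i.i.d.\ from a fixed distribution on a bounded interval $(0,\bar\theta\,]$.
\end{assumption}

\begin{assumption}\label{as:sparse}
With $\Delta_n=n\rho_n$, we have $\eta_n:=(\log n/\Delta_n)^{1/2}\to0$.
\end{assumption}

\begin{assumption}\label{as:tail}
With $\bar\rho_n=\max_{i,j}\sA_{ij}$, every integer $m\ge2$ and all $i,j$ satisfy
\[\E\left[(A_{ij}-\sA_{ij})^m\mid Z\right]\le(m-1)!\max(\bar\rho_n^{m/2},\bar\rho_n).\]
\end{assumption}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rn{\cdot}$ for the largest Euclidean norm of a row. Positive constants $c,C$ may change between occurrences. They depend only on $\T_z$ and the distributions in Assumption \ref{as:z}.

Two trees are \textbf{equivalent}, written $\sim$, if some graph isomorphism between them preserves the labels. The labels are the blocks for $\T_z$ and the leaves for $\T$. For a permutation matrix $P$, the tree $P(\T_z)$ is $\T_z$ relabeled so that its distance matrix is $P^TDP$.

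\section{Estimating $\T$-Stochastic Graphs with \texttt{synthesis}}\label{sec:est}

\begin{quote}
This section recalls the three steps of \texttt{synthesis} and gives one guarantee for each. Section \ref{sec:main} combines them.
\end{quote}

\subsection{\texttt{vsp}: estimating the blocks}

Let the columns of $U\in\R^{n\times k}$ be orthonormal eigenvectors for the top $k$ eigenvalues of $A$. Let $R_U$ maximize $\sum_{i,u}[UR]_{iu}^4$ over orthogonal matrices $R$. This is the Varimax rotation, because the other term of the Varimax objective is constant when $U^TU=I$. The estimate $\widehat Z$ is $\sqrt n\,UR_U$, with each column multiplied by the sign of its sum.

The natural target for $\widehat Z$ is the normalized membership matrix
\[Y=ZS^{-1},\qquad S=\operatorname{diag}(s_1,\dots,s_k),\qquad s_u^2=\frac1n\sum_iZ_{iu}^2.\]
The proof of the next theorem is in Appendix \ref{app:vsp}.

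\begin{theorem}\label{thm:vsp}
Under Assumptions \ref{as:z}--\ref{as:tail}, with probability tending to one, there is a permutation matrix $P_n$ such that $\rn{\widehat Z-YP_n}\le C\eta_n$.
\end{theorem}

\subsection{\texttt{TSGdist}: estimating the distances}

Write $[x]_+=\max(x,0)$. Given a regularization parameter $\epsilon\ge0$, the second step computes
\[\widehat B^{nn}_{uv}=\frac1{n^2}\left[(\widehat Z^TA\widehat Z)_{uv}\right]_++\epsilon,\qquad
\widehat D_{uv}=-\log\min\left\{1,\ \widehat B^{nn}_{uv}\Big/\sqrt{\widehat B^{nn}_{uu}\widehat B^{nn}_{vv}}\right\}.\]
The proof of the next theorem is in Appendix \ref{app:dist}.

\begin{theorem}\label{thm:dist}
Under Assumptions \ref{as:z}--\ref{as:tail}, with probability tending to one, the matrix $P_n$ of Theorem \ref{thm:vsp} satisfies $\|\widehat D-P_n^TDP_n\|_F\le C(\eta_n+\epsilon/\rho_n)$ for all $\epsilon\ge0$.
\end{theorem}

\subsection{\texttt{SparseNJ}: estimating the tree}

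NJ maintains a set of active labels and a dissimilarity $\delta$ between them. It starts with the labels $1,\dots,k$ and the input matrix. While there are $m\ge3$ active labels, it selects a pair $\{i,j\}$ that maximizes the score
\begin{equation}\label{eq:score}
F(i,j)=\delta_{ij}+\sum_{u\ne i,j}\tfrac12(\delta_{iu}+\delta_{ju}-\delta_{ij}).
\end{equation}
This score is $-\frac12$ times the usual criterion $(m-2)\delta_{ij}-\sum_u\delta_{iu}-\sum_u\delta_{ju}$. NJ joins $i$ and $j$ to a new node $\nu$, which replaces them as an active label, and sets
\[\delta_{\nu u}=\tfrac12(\delta_{iu}+\delta_{ju}-\delta_{ij}).\]
The length of edge $(i,\nu)$ is the average of $\frac12(\delta_{ij}+\delta_{iu}-\delta_{ju})$ over $u\ne i,j$, and likewise for $(j,\nu)$. The last two labels are joined by an edge whose length is their dissimilarity.\footnote{The pseudocode in \cite{fang} uses the equivalent averaging update. That update adds an offset $o_u+o_v$ to $\delta_{uv}$, which shifts all scores by the same amount, and the offsets are then subtracted from the edge lengths. As in standard NJ, we use the current number of labels in the criterion and remove both offsets from the last edge.}

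\texttt{SparseNJ} runs NJ on $\widehat D$ and then contracts every edge of length at most a cutoff $\varphi\ge0$. Call the result $\widehat\T_z$. The next theorem is deterministic, and its proof is in Appendix \ref{app:nj}.

\begin{theorem}\label{thm:nj}
There are constants $C,\gamma>0$, depending only on $\T_z$, with the following property. If $C\|\widehat D-D\|_F\le\varphi\le\gamma$, then $\widehat\T_z\sim\T_z$, however ties are broken.
\end{theorem}

\subsection{Consistency of \texttt{synthesis}}\label{sec:main}

The estimate $\widehat\T$ of the full hierarchy attaches each node $i$ to the block $\operatorname{argmax}_u\widehat Z_{iu}$ of $\widehat\T_z$. The parameters $\epsilon$ and $\varphi$ may depend on the data. The following two results are proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that $A$ follows the $\T$-Graphical Blockmodel and Assumptions \ref{as:z}--\ref{as:tail} hold. Let $r_n=\eta_n+\epsilon/\rho_n$. There are permutation matrices $P_n$ such that:
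\begin{enumerate}
\itemsep0em
\item[(i)] $\|\widehat D-P_n^TDP_n\|_F=O_p(r_n)$.
\item[(ii)] If $\varphi\to0$ and $\varphi/r_n\to\infty$ in probability, then $\pr\big(\widehat\T_z\sim P_n(\T_z)\big)\to1$.
\item[(iii)] If, in addition, $\min_i\theta_i/\eta_n\to\infty$ in probability, then $\pr\big(\widehat\T\sim\T\big)\to1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Theorem 4.3 of \citealp{fang}]\label{cor:fr}
Suppose that Assumptions \ref{as:z} and \ref{as:tail} hold and $\Delta_n\ge c\log^{11.1}n$. Put $e_n=\Delta_n^{-.24}\log^{2.75}n$. Let $\epsilon=O_p(\Delta_n^{.76}n^{-1}\log^{2.75}n)$, and let $\varphi\to0$ and $\varphi/e_n\to\infty$ in probability. Then
\[\|\widehat D-P_n^TDP_n\|_F=O_p(e_n),\qquad\pr\big(\widehat\T_z\sim P_n(\T_z)\big)\to1,\qquad\pr\big(\widehat\T\sim\T\big)\to1,\]
where for the last limit the distribution of $\theta_i$ is bounded away from zero.
\end{corollary}

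\begin{remark}\label{rmk:theta}
\cite{fang} describe the distribution of $\theta_i$ as ``bounded positive.'' For the last limit, we read this as bounded away from both zero and infinity. Some condition of this kind is necessary. Appendix \ref{app:theta} shows that, when $\theta_i$ is uniform on $(0,1]$, that limit can fail for every estimator. The first two conclusions need no lower bound.
\end{remark}

\section{Discussion}

The proof is short because it uses two features of the theorem that the general tools do not assume. First, each row of $Z$ has exactly one nonzero entry. This makes the true rotation an exact optimizer of the noiseless Varimax objective at every sample size, so that objective never has to be compared with its expectation. Second, $\T_z$ is fixed, so any positive radius of stability for NJ is enough. In exchange, Theorem \ref{thm:nj} does not give the explicit constants in Theorem 4.2 of \cite{fang}. Those constants play no role in the consistency theorem, but they would matter if $k$ grew with $n$.

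\appendix

\section{\texttt{vsp}: Proof of Theorem \ref{thm:vsp}}\label{app:vsp}

Throughout the appendices, $n$ is large and we drop the subscript $n$ from $\rho,\bar\rho,\Delta,\eta$. With $M=SBS$ and $H=(A-\sA)/\Delta$, the model becomes
\begin{equation}\label{eq:model}
A/\Delta=n^{-1}YMY^T+H,\qquad Y^TY=nI.
\end{equation}
Choose $c_0>0$ with $\pr(\theta_1<c_0)<\min_u\pi_u/2$. By the law of large numbers, with probability tending to one, every block has at least $cn$ nodes with $\theta_i\ge c_0$. We condition on any such $Z$. Then $c\le s_u\le C$, so by Remark \ref{rmk:pd},
\begin{equation}\label{eq:reg}
\rn Y\le C,\qquad\frac1n\sum_iY_{iu}\ge c,\qquad M_{uv}\ge c,\qquad cI\preceq M\preceq CI.
\end{equation}
The bounds below are uniform over these $Z$.

The proof uses two lemmas, which are proved in Appendices \ref{app:conc} and \ref{app:eig}.

\begin{lemma}\label{lem:conc}
For each $a>0$, there is a constant $C_a$ such that, for every $i$ and every fixed $g\in\R^n$,
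\[\pr(\|H\|>C_a\eta)\le n^{-a},\qquad\pr\big(|(Hg)_i|>C_a\eta\|g\|_\infty\big)\le n^{-a}.\]
\end{lemma}

\begin{lemma}\label{lem:eig}
With probability tending to one, $X=\sqrt n\,U$ satisfies $\rn{X-YQ}\le C\eta$ for some orthogonal matrix $Q$.
\end{lemma}

Work on the event of Lemma \ref{lem:eig}. For $N\in\R^{n\times k}$ with rows $N_i$, define $\Psi(N)\ge0$ by
\[\Psi(N)^2=\frac1n\sum_i\sum_{u\ne v}(N_{iu}N_{iv})^2=\frac1n\sum_i\|N_i\|^4-\frac1n\sum_{i,u}N_{iu}^4.\]
Rotations preserve the row norms, so the second expression shows that $R_U$ minimizes $R\mapsto\Psi(XR)$. The first expression shows that $\Psi(Y)=0$. Together with the triangle inequality, it also gives $|\Psi(N)-\Psi(N')|\le C\rn{N-N'}$ for matrices with bounded entries. Therefore $R=QR_U$ satisfies
\[\Psi(YR)\le\Psi(XR_U)+C\eta\le\Psi(XQ^T)+C\eta\le\Psi(Y)+C\eta=C\eta.\]
Each row of $Y$ has one nonzero entry, and $\frac1n\sum_iY_{iu}^4\ge(\frac1n\sum_iY_{iu}^2)^2=1$. Hence
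\[\Psi(YR)^2=\sum_u\Big(\frac1n\sum_iY_{iu}^4\Big)\Big(1-\sum_vR_{uv}^4\Big)\ge\sum_u\Big(1-\max_vR_{uv}^2\Big).\]
So each row of $R$ is within $C\eta$ of a signed coordinate vector. The rows are orthogonal, so these coordinates are distinct. Thus some signed permutation matrix $\Pi$ has $\|R-\Pi\|\le C\eta$, and $\rn{XR_U-Y\Pi}\le C\eta$. The column means of $Y$ are at least $c$, so the sign adjustment removes exactly the signs of $\Pi$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}\label{app:conc}

We use the matrix Bernstein inequality \citep[Theorem 6.2]{tropp}. Let $X_j$ be independent, centered, symmetric $p\times p$ random matrices, and let $V_j\succeq0$ be fixed. If $\E(\pm X_j)^m\preceq\frac{m!}2b^{m-2}V_j$ for all $m\ge2$ and $\|\sum_jV_j\|\le\sigma^2$, then
\[\pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2/2}{\sigma^2+bt}\Big).\]
Put $\xi_{ij}=A_{ij}-\sA_{ij}$ and $b=\max(1,\sqrt{\bar\rho})$. Assumption \ref{as:tail} gives $\E|\xi_{ij}|^m\le\frac{m!}2b^{m-2}\bar\rho$ for even $m$. The same bound follows for odd $m\ge3$ by Cauchy--Schwarz, since $\sqrt{(m-2)!\,m!}\le m!/2$.

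For the first claim, write $\Delta H=\sum_{i\le j}\xi_{ij}J_{ij}$, where $J_{ij}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. We have $\pm J_{ij}^m\preceq J_{ij}^2$ and $\sum_{i\le j}J_{ij}^2=nI$. For the second claim, scale $g$ so that $\|g\|_\infty=1$ and use the scalar summands $\xi_{ij}g_j$. In both cases, we can take $\sigma^2=n\bar\rho\le C\Delta$. Also, $b^2\log n\le(1+\bar\rho)\log n\le C\Delta$. So at $t=\kappa\eta\Delta=\kappa\sqrt{\Delta\log n}$, the tail bound is at most $2n\exp\big(-c\kappa^2\log n/(1+\kappa)\big)$. Now take $\kappa$ large. \qed

\subsection{Proof of Lemma \ref{lem:eig}}\label{app:eig}

By Lemma \ref{lem:conc}, $\|H\|\le C\eta$ with probability tending to one. On this event, Weyl's inequality and \eqref{eq:reg} place $k$ eigenvalues of $A/\Delta$ in $[c,C]$ and the others in $[-C\eta,C\eta]$. Let $x$ be a column of $X$, and let $1/t$ be its eigenvalue for $A/\Delta$. Then $\|x\|=\sqrt n$, so $\|x\|_\infty\ge1$. By \eqref{eq:model},
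\begin{equation}\label{eq:fix}
x=Yq+tHx,\qquad q=tMY^Tx/n.
\end{equation}
The point $(t,q)$ lies in $[-L,L]^{k+1}$ for a constant integer $L$. Our goal is to show that $\|Hx\|_\infty\le C\eta\|x\|_\infty$.

\paragraph{Construct candidates that do not depend on row $i$.}
A subscript $-i$ deletes coordinate $i$ from a vector, or row and column $i$ from a matrix. Let $h_i$ be column $i$ of $H$ with its diagonal entry deleted. For each $i$ and each grid point $(t',q')\in n^{-1}\mathbb Z^{k+1}\cap[-L,L]^{k+1}$, define
\[g=(I-t'H_{-i})^{-1}(Yq')_{-i}\]
if $\|H_{-i}\|\le1/(2L)$, and $g=0$ otherwise. Each $g$ is a function of $H_{-i}$, so it is independent of $h_i$. There are at most $Cn^{k+2}$ choices of $(i,t',q')$. Apply Lemma \ref{lem:conc} with $a=k+3$, conditionally on $H_{-i}$, and take a union bound. With probability tending to one,
\begin{equation}\label{eq:union}
|h_i^Tg|\le C\eta\|g\|_\infty\qquad\text{for all }(i,t',q').
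\end{equation}

\paragraph{Compare $x$ with a candidate.}
Suppose that \eqref{eq:union} holds and $\|H\|\le C\eta\le1/(2L)$. Fix $i$, and choose $(t',q')$ within $1/n$ of $(t,q)$ in each coordinate. Deleting coordinate $i$ from \eqref{eq:fix} gives
\[(I-t'H_{-i})(x_{-i}-g)=\big(Y(q-q')\big)_{-i}+(t-t')H_{-i}x_{-i}+tx_ih_i.\]
The right side has norm at most $Cn^{-1/2}+C\eta|x_i|\le C\|x\|_\infty$. Since $\|t'H_{-i}\|\le1/2$, we get $\|x_{-i}-g\|\le C\|x\|_\infty$. In particular, $\|g\|_\infty\le C\|x\|_\infty$. Now $|H_{ii}|$ and $\|h_i\|$ are at most $\|H\|$, so \eqref{eq:union} yields
\[|(Hx)_i|\le|H_{ii}x_i|+|h_i^Tg|+\|h_i\|\,\|x_{-i}-g\|\le C\eta\|x\|_\infty.\]

\paragraph{Conclude.}
By \eqref{eq:fix}, $\|x-Yq\|_\infty\le C\eta\|x\|_\infty$. Since $\|Yq\|_\infty\le C$ and $\eta\to0$, this forces $\|x\|_\infty\le C$, and hence $\|x-Yq\|_\infty\le C\eta$. Collecting the $k$ columns gives a matrix $Q_0$ with $\rn{X-YQ_0}\le C\eta$. Both $X/\sqrt n$ and $Y/\sqrt n$ have orthonormal columns, so every singular value of $Q_0$ is within $C\eta$ of one. Replacing these singular values by one gives $Q$. \qed

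\section{\texttt{TSGdist}: Proof of Theorem \ref{thm:dist}}\label{app:dist}

Work on the event where Theorem \ref{thm:vsp} holds and $\|H\|\le C\eta$. Relabel the blocks so that $P_n=I$. Then $\Gamma=Y^T\widehat Z/n$ satisfies $\|\Gamma-I\|\le C\eta$, and \eqref{eq:model} gives
\[\frac{\widehat Z^TA\widehat Z}{n^2\rho}=\Gamma^TM\Gamma+\frac{\widehat Z^TH\widehat Z}{n}=M+O(\eta).\]
By \eqref{eq:reg}, the entries of $\widehat M=\widehat B^{nn}/\rho$ are therefore at least $c$, and they are within $C(\eta+\epsilon/\rho)$ of the entries of $M$. By definition,
\[\widehat D_{uv}=\Big[\tfrac12\log\widehat M_{uu}+\tfrac12\log\widehat M_{vv}-\log\widehat M_{uv}\Big]_+.\]
The same formula applied to $M=SBS$ returns $D_{uv}$, because $B_{uu}=1$. The logarithm is Lipschitz on $[c,\infty)$, which completes the proof. \qed

\begin{remark}
\cite{fang} also allow $\widehat Z$ to be replaced by its entrywise positive part $\widehat Z_+$, and the factors $1/n$ by $(\widehat Z_+^T\widehat Z_+)^{-1}$. The proof covers these versions. Since $Y$ is nonnegative, $\rn{\widehat Z_+-Y}\le C\eta$, and so $\widehat Z_+^T\widehat Z_+/n=I+O(\eta)$.
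\end{remark}

\section{\texttt{SparseNJ}: Proof of Theorem \ref{thm:nj}}\label{app:nj}

Let $w_{\min}$ be the shortest edge length in $\T_z$. The following lemma is proved in Appendix \ref{app:exact}.

\begin{lemma}\label{lem:exact}
Run NJ on $D$, breaking ties arbitrarily. Every output edge has length either zero or at least $w_{\min}$. Contracting the edges of length zero gives a tree equivalent to $\T_z$.
\end{lemma}

There are finitely many possible sequences of selected pairs. Once the earlier pairs are specified, every score and every edge length is a fixed linear function of the input matrix. So there is a neighborhood of $D$ on which all strict inequalities between scores at $D$ remain true, after any sequence of pairs. If $\widehat D$ lies in this neighborhood, then a pair with maximal score for $\widehat D$ also has maximal score for $D$. By induction, the run on $\widehat D$ is also a valid run on $D$.

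These two runs produce the same graph. By linearity, their edge lengths differ by at most $C\|\widehat D-D\|_F$. Choose $\gamma<w_{\min}/2$ so small that $C\|\widehat D-D\|_F\le\gamma$ puts $\widehat D$ in the neighborhood. Then edges of exact length zero have estimated length at most $\varphi$. All other edges have estimated length at least $w_{\min}-\gamma>\varphi$. Lemma \ref{lem:exact} finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:exact}}\label{app:exact}

We place each label at a vertex of $\T_z$, allowing several labels to share a vertex. Let $T$ be the subtree spanned by the active labels. We maintain two properties:
\begin{enumerate}
\itemsep0em
\item[(a)] $\delta$ is the path distance between the active labels;
\item[(b)] every vertex of $T$ without an active label has degree at least three in $T$.
\end{enumerate}
Both hold initially, with $T=\T_z$. Suppose that they hold while at least three labels are active.

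\paragraph{All other labels meet the selected path at one vertex.}
Write $[i,j]$ for the path from $i$ to $j$. For distinct active labels $i,j,u$, the median $\mu(i,j,u)$ is the vertex common to their three pairwise paths. It is the vertex of $[i,j]$ nearest to $u$, and its distance from $u$ is $\frac12(\delta_{iu}+\delta_{ju}-\delta_{ij})$. Let $G(y)=\sum_ud(y,u)$, summing over active labels. Then \eqref{eq:score} gives
\begin{equation}\label{eq:gap}
G(y)-F(i,j)=\sum_{u\ne i,j}d\big(y,\mu(i,j,u)\big)\qquad\text{for every }y\in[i,j].
\end{equation}
Let $K$ be the subtree spanned by all medians. Each $d(\cdot,u)$ is convex along paths, so $G$ attains its maximum over $K$ at a vertex $y^*$ of degree at most one in $K$. Such a vertex is itself a median, say $y^*=\mu(a_1,a_2,a_3)$. The paths from $y^*$ to these three labels share no edges. So two of them, say those to $a_1$ and $a_2$, meet $K$ only at $y^*$. Thus $\mu(a_1,a_2,u)=y^*$ for every other label $u$, and \eqref{eq:gap} gives $F(a_1,a_2)=G(y^*)$.

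Now let $\{i,j\}$ be the selected pair, and let $y$ be its median with any third label. Then
\[F(i,j)\ge F(a_1,a_2)=G(y^*)\ge G(y).\]
By \eqref{eq:gap}, $\mu(i,j,u)=y$ for every $u\ne i,j$.

\paragraph{The step removes pendant edges.}
Place the new label $\nu$ at $y$. The NJ formulas give $\delta_{\nu u}=d(y,u)$, so (a) is preserved. They also give the two new edges the lengths $d(i,y)$ and $d(j,y)$. The tree $T$ is the union of $[i,y]$, $[j,y]$, and the subtree $T'$ spanned by the new set of active labels. Any two of these three pieces meet only at $y$. An interior vertex of $[i,y]$ or $[j,y]$ would violate (b), so each of these paths is a single edge or a single vertex. Every vertex of $T'$ other than $y$ keeps its degree and its labels, and $y$ carries $\nu$. So (b) is preserved.

When two labels remain, (b) shows that $T$ is a single edge or a single vertex. Altogether, the placement sends each output edge of length zero to a vertex. It sends the other output edges bijectively onto the edges of $\T_z$, preserving their lengths. After the zero edges are contracted, the placement is a map from a tree onto $\T_z$ that is bijective on edges. It is then bijective on vertices, since a tree has one more vertex than it has edges. This map is the required isomorphism. \qed

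\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:fr}}\label{app:main}

Part (i) is Theorem \ref{thm:dist}. Under the conditions of (ii), the inequalities $C\|\widehat D-P_n^TDP_n\|_F\le\varphi\le\gamma$ hold with probability tending to one, so Theorem \ref{thm:nj} applies to $P_n(\T_z)$.

For (iii), relabel so that $P_n=I$. By Theorem \ref{thm:vsp}, with probability tending to one,
\[\widehat Z_{i,z(i)}\ge c\,\theta_i-C\eta>C\eta\ge\widehat Z_{iu}\qquad\text{for all $i$ and all }u\ne z(i).\]
So every leaf is attached to its true block, and (ii) gives $\widehat\T\sim\T$.

In the setting of the corollary, Assumption \ref{as:sparse} holds, $\eta\le e_n$, and $\epsilon/\rho=n\epsilon/\Delta=O_p(e_n)$. Hence $r_n=O_p(e_n)$, and the conditions of (ii) hold. The condition of (iii) holds when $\theta_i$ is bounded away from zero. \qed

\subsection{The example in Remark \ref{rmk:theta}}\label{app:theta}

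Take two equally likely blocks, Bernoulli edges, and $\Delta=\log^{12}n$. Let the $\theta_i$ be uniform on $(0,1]$ and independent of the blocks. Assumptions \ref{as:z}--\ref{as:tail} hold, and $e_n\to0$. In each block, pick the node with the smallest $\theta_i$. These two values are $O_p(1/n)$, and node $i$ has expected degree at most $\Delta\theta_i$. So both nodes are isolated with probability tending to one.

By exchangeability, swapping the names of these two nodes preserves the joint law of $(Z,A)$. With probability tending to one, the swap leaves $A$ unchanged but changes the partition of the leaves, and hence changes $\T$. No estimator can therefore recover $\T$ with probability greater than $1/2+o(1)$.

\end{document}
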